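# A SHORT CONVERGENCE PROOF FOR A TRUNCATED LIMITED MEMORY CLASS OF CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the global convergence theorem for Fatemi's truncated limited memory conjugate gradient methods. If the objective is bounded below and has a Lipschitz gradient, the iterates are bounded, and the steps satisfy the standard Wolfe conditions, then $\liminf\|g_k\|=0$. The customary analysis over blocks of iterations is replaced by one summation by parts and one use of the arithmetic-geometric mean inequality. The truncation appears in Fatemi's proof but not in the printed statement of the theorem. An example with memory zero shows that it cannot be left out.

**Key words:** *conjugate gradient method, limited memory, global convergence, Wolfe conditions, summation by parts*

**Mathematics Subject Classification:** *90C52, 65K05, 90C26*

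## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

with $f$ differentiable and possibly nonconvex. Writing $g_k=\nabla f(x_k)$, a conjugate gradient method for (1.1) takes the form

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0. \tag{1.3}$$

For fixed $0<c_1<c_2<1$, the step lengths $\alpha_k>0$ are subject to the standard Wolfe conditions

$$f(x_{k+1})-f(x_k)\le c_1\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge c_2g_k^Td_k. \tag{1.5}$$

We put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The method stops at a stationary point, so we assume throughout that $g_k\ne0$ for all $k$.

Powell [9] showed that the Polak-Ribière method can cycle with gradients bounded away from zero. Gilbert and Nocedal [6] obtained convergence, under a suitable line search, by replacing $\beta_k$ with $\max(\beta_k,0)$. Their idea is that if the gradients stay away from zero, the directions turn slowly. Bounded iterates then force many steps to be short, and short steps prevent $\|d_k\|$ from growing. This argument was developed further in [2–4]. Hager and Zhang [7, Theorem 3.2] gave a streamlined form of it for CG-DESCENT, and that form remains in use; see, for example, [8].

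Fatemi [5] introduced two limited memory methods, one of which extends CG-DESCENT, and proved their convergence in [5, Theorem 4.4] by following [7]. That proof starts from Zoutendijk's condition and shows that the changes in $u_k=d_k/\|d_k\|$ are square summable. It then selects a block length and a starting index and bounds the path length on each block. Finally, it expands a recursion for $\|d_k\|^2$ into a sum of products and estimates the products block by block.

Here we keep the geometric idea of [6] but need none of these steps. If convergence fails, then $\|d_k\|\to\infty$, and hence $u_{k+1}-u_k\to0$. Summing $\|s_k\|=u_k^T(x_{k+1}-x_k)$ by parts shows that the average step tends to zero. So does the average of the ratios $\|d_{k+1}\|/\|d_k\|$, which is impossible because their product tends to infinity. We have not found this argument in the literature. The preparatory estimates, namely sufficient descent and the bound on $\beta_k$, are adapted from [5, 7] and are proved in full.

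One point about the statement needs care. Theorem 4.4 of [5] is printed with the untruncated parameter $\beta_k^i$. Its proof, and Lemmas 4.2 and 4.3 on which the proof rests, concern the truncated parameter $\beta_k^{(i)}=\max(\beta_k^i,\chi_k)$. We prove the theorem for $\beta_k^{(i)}$, for both methods, every memory size, and all parameters and truncations admitted in [5]. We also show that the untruncated statement is false.

Section 2 defines the methods, and Section 3 establishes descent. The convergence theorem is proved in Section 4. Section 5 contains the counterexample, which is independent of the proof, and Section 6 concludes.

## 2 The Limited Memory Class

Fix an integer $m\ge0$ and set $s_j=y_j=0$ for $j<0$. Let

$$\sigma_k=\sum_{j=0}^m\|s_{k-j}\|,\qquad \sigma_k'=\sum_{j=1}^m\|s_{k-j}\|,\qquad W_k=\sum_{j=0}^m\|y_{k-j}\|^2,\qquad Y_k=\sum_{j=0}^m(y_{k-j}^Td_k)^2.$$

The two parameters of [5] have the common form

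$$\beta_k^i=\frac1{Y_k}\Bigg[\sum_{j=0}^m(y_{k-j}^Tg_{k+1})(y_{k-j}^Td_k)-\Lambda_k\,g_{k+1}^Td_k-\frac{t_k}{1+t_k^2}\sum_{j\in J}(s_{k-j}^Tg_{k+1})(y_{k-j}^Td_k)\Bigg]. \tag{2.1}$$

The first weight function of that paper gives $i=1$, with

$$J=\{1,\dots,m\},\qquad \Lambda_k=\frac{\max\big((m+1)W_k,\ \gamma_2\|s_k\|\sigma_k'\big)}{\gamma_1},\qquad t_k=\frac{y_k^Ts_k}{\Lambda_k}; \tag{2.2}$$

see [5, (3.2), (3.4), (3.13)]. The second gives $i=2$, with

$$J=\{0,\dots,m\},\qquad \Lambda_k=\frac{(m+1)W_k}{4\gamma_3},\qquad 0\le t_k\le\frac{2\gamma_4\,y_k^Ts_k}{\|s_k\|\sigma_k}; \tag{2.3}$$

see [5, (3.16), (3.20)]. The constants $\gamma_1,\dots,\gamma_4$ are positive and satisfy $\frac{\gamma_1}4+\frac{\gamma_1}{2\gamma_2}<1$ and $\gamma_3+\gamma_4<1$.

These formulas are derived in [5] from the secant equations $B_{k+1}s_{k-j}=y_{k-j}$, $0\le j\le m$, called (A1) there. We do not need that assumption.

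The truncated method uses

$$\beta_k=\max(\beta_k^i,\chi_k), \tag{2.4}$$

where the real numbers $\chi_k$ satisfy the following conditions.

**(p1)** If $\inf_k\|g_k\|>0$, then $|\chi_k|\,\|d_k\|$ is bounded.

**(p2)** There is $\epsilon\in(0,1)$ such that $\chi_k\,g_{k+1}^Td_k\le\epsilon\|g_{k+1}\|^2$ whenever $g_{k+1}^Td_k>0$.

In [5] the bound in (p1) is required unconditionally, so our hypothesis is slightly weaker. It covers $\chi_k=0$ and the Hager-Zhang choice $\chi_k=-1/(\|d_k\|\min(\mu,\|g_k\|))$ with $\mu>0$. It also covers the Dai-Kou choice $\chi_k=\mu\,g_{k+1}^Td_k/\|d_k\|^2$ with $0\le\mu<1$.

## 3 Descent Directions

The two methods can be treated together. Put $(a,b)=(\frac{\gamma_1}4,\frac{\gamma_1}{2\gamma_2})$ if $i=1$, and $(a,b)=(\gamma_3,\gamma_4)$ if $i=2$. Then $a+b<1$. Since $s_k=\alpha_kd_k$, each of (2.2) and (2.3) gives

$$W_k\le4a\Lambda_k,\qquad t_k\ge0,\qquad t_k\|d_k\|\sigma_k'\le2b\,y_k^Td_k, \tag{3.1}$$

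provided that $y_k^Td_k>0$.

**Lemma 3.1.** *Consider the method (1.2)–(1.5) with $\beta_k$ given by (2.4), and let $c=1-\max(a+b,\epsilon)>0$. For every $k$, the parameter $\beta_k$ is well defined and*

$$g_k^Td_k\le-c\|g_k\|^2,\qquad y_k^Td_k\ge(1-c_2)|g_k^Td_k|>0. \tag{3.2}$$

*Proof.* The first inequality is clear for $k=0$. Suppose it holds for some $k$. Then (1.5) gives the second, so $Y_k$ and $\Lambda_k$ are positive and (3.1) applies. Write

$$g=g_{k+1},\qquad \omega=g^Td_k,\qquad v_j=y_{k-j}^Td_k,\qquad P=\sum_{j=0}^mv_j\,y_{k-j}^Tg.$$

By (2.1),

$$Y_k\beta_k^i\omega=(P\omega-\Lambda_k\omega^2)-\frac{t_k}{1+t_k^2}\sum_{j\in J}v_j(s_{k-j}^Tg)\,\omega .$$

Completing the square, and then using the Cauchy-Schwarz inequality and (3.1), we get

$$P\omega-\Lambda_k\omega^2\le\frac{P^2}{4\Lambda_k}\le\frac{Y_kW_k\|g\|^2}{4\Lambda_k}\le aY_k\|g\|^2.$$

The summand with $j=0$, if present, equals $v_0\alpha_k\omega^2\ge0$ and can be discarded. For $j\ge1$ we have $2v_0|v_j|\le Y_k$, so by (3.1) the remaining summands contribute at most

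$$t_k\,\frac{Y_k}{2v_0}\,\sigma_k'\|d_k\|\,\|g\|^2\le bY_k\|g\|^2.$$

Hence $\beta_k^i\omega\le(a+b)\|g\|^2$.

If $\omega\le0$, then $\beta_k\omega\le\beta_k^i\omega$. If $\omega>0$, then $\beta_k\omega=\max(\beta_k^i\omega,\chi_k\omega)$ and (p2) applies. In both cases $g^Td_{k+1}=-\|g\|^2+\beta_k\omega\le-c\|g\|^2$, which completes the induction. □

## 4 Global Convergence

We use the remaining assumptions of [5], under their original labels.

**(A2)** $\nabla f$ is Lipschitz continuous with constant $L$.

**(A3)** $\inf f>-\infty$.

**(A4)** $\sup_k\|x_k\|<\infty$.

The following lemma replaces the block analysis. It concerns only sequences of vectors and involves neither $f$ nor the line search.

**Lemma 4.1.** *Let $(x_k)$ be a bounded sequence with $s_k=x_{k+1}-x_k=\alpha_kd_k$, where $\alpha_k>0$ and $d_k\ne0$. Suppose that there are constants $C,R$ and numbers $\theta_k$ such that, for all $k$,*

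$$0\le\theta_k\le C\sigma_k,\qquad \|d_{k+1}-\theta_kd_k\|\le R. \tag{4.1}$$

*Then $\|d_k\|$ does not tend to infinity.*

*Proof.* Suppose that $\|d_k\|\to\infty$. Put $u_k=d_k/\|d_k\|$ and $\rho_k=\theta_k\|d_k\|/\|d_{k+1}\|$. Then

$$\|u_{k+1}-\rho_ku_k\|\le R/\|d_{k+1}\|\to0.$$

The $u_k$ are unit vectors and $\rho_k\ge0$, so $\rho_k\to1$, and therefore $u_{k+1}-u_k\to0$. Since $\|s_k\|=u_k^T(x_{k+1}-x_k)$ and $(x_k)$ is bounded, summation by parts gives

$$\sum_{k=0}^{N-1}\|s_k\|=u_N^Tx_N-u_0^Tx_0-\sum_{k=0}^{N-1}(u_{k+1}-u_k)^Tx_{k+1}=o(N). \tag{4.2}$$

For large $N$, the arithmetic-geometric mean inequality and (4.1) give

$$1\le\left(\frac{\|d_N\|}{\|d_0\|}\right)^{1/N}\le\frac1N\sum_{k=0}^{N-1}\frac{\|d_{k+1}\|}{\|d_k\|}\le\frac{C(m+1)}N\sum_{k=0}^{N-1}\|s_k\|+\frac1N\sum_{k=0}^{N-1}\frac R{\|d_k\|}. \tag{4.3}$$

The right-hand side tends to zero, a contradiction. □

The convergence theorem follows directly.

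**Theorem 4.2.** *Let (A2)–(A4) hold, and fix $m\ge0$ and $i\in\{1,2\}$. Consider the method (1.2)–(1.3) with the Wolfe conditions (1.4)–(1.5) and the truncated parameter $\beta_k=\max(\beta_k^i,\chi_k)$ of Section 2, where $\chi_k$ satisfies (p1) and (p2). Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Otherwise there is $\eta>0$ with $\|g_k\|\ge\eta$ for all $k$. Put $\delta=(1-c_2)c\eta^2$. By Lemma 3.1, (1.4), (A2) and (A3),

$$c_1c\eta^2\alpha_k\le f(x_k)-f(x_{k+1})\to0,\qquad \delta\le y_k^Td_k\le L\alpha_k\|d_k\|^2.$$

Thus $\alpha_k\to0$ and $\|d_k\|\to\infty$. We obtain a contradiction with Lemma 4.1 by verifying (4.1).

By (A2) and (A4), $G=\sup_k\|g_k\|$ is finite and $\sigma_k$ is bounded. The definition of $Y_k$ and (3.2) give

$$\sqrt{Y_k}\ge\delta,\qquad |y_{k-j}^Td_k|\le\sqrt{Y_k},\qquad |g_{k+1}^Td_k|\le y_k^Td_k+|g_k^Td_k|\le\frac{2\sqrt{Y_k}}{1-c_2}.$$

Since $W_k\le L^2\sigma_k^2$, both (2.2) and (2.3) give $\Lambda_k=O(\sigma_k^2)=O(\sigma_k)$. Inserting these bounds in (2.1), we find a constant $C$ such that

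$$|\beta_k^i|\le\frac1\delta\left[LG\sigma_k+\frac{2\Lambda_k}{1-c_2}+G\sigma_k\right]\le C\sigma_k.$$

Take $\theta_k=\max(\beta_k^i,0)$. Then $0\le\theta_k\le C\sigma_k$, and $|\beta_k-\theta_k|\le|\chi_k|$ by (2.4). Hence

$$\|d_{k+1}-\theta_kd_k\|\le G+|\chi_k|\,\|d_k\|,$$

which is bounded by (p1). This proves (4.1). □

**Remark 4.3.** The slow turning of $u_k$ is due to Gilbert and Nocedal [6]. The splitting of $\beta_k$ into a nonnegative part and a harmless remainder is used in [4, 7]. Hager and Zhang [7] apply the arithmetic-geometric mean inequality to the steps within a block. The new ingredient is (4.2), which controls the whole path at once and needs no rate for $u_{k+1}-u_k\to0$. It allows the mean inequality to be applied a single time, to a telescoping product.

**Remark 4.4.** Lemma 4.1 remains true if the first condition in (4.1) is relaxed to $0\le\theta_k\le q+C\sigma_k$ with $0\le q<1$, because the right-hand side of (4.3) then tends to $q$. Property (∗) of [6] provides constants $B>1$ and $\lambda>0$ such that $|\beta_k|\le B$ always, and $|\beta_k|\le1/(2B)$ when $\|s_k\|\le\lambda$. This implies $|\beta_k|\le\frac12+\frac B\lambda\|s_k\|$. So the lemma also replaces the block argument of [6] for nonnegative parameters with Property (∗).

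## 5 An Example Without Truncation

We now show that Theorem 4.2 fails if $\beta_k$ is replaced by $\beta_k^i$, even when (A1) is assumed. The construction is of the type introduced by Powell [9]; a version with six limit points was given by Dai [1]. We supply data that can be checked by hand.

**Proposition 5.1.** *Let $m=0$, $i\in\{1,2\}$, $0<c_1\le1/594$ and $c_1<c_2<1$. There are a compactly supported $f\in C^\infty(\mathbb R^2)$ and a run of (1.2)–(1.5) with $\beta_k=\beta_k^i$ such that (A1)–(A4) hold and $\|g_k\|\ge1$ for all $k$.*

*Proof.* Define four sequences by the initial values

| $k$ | $\xi_k$ | $w_k$ | $e_k$ | $h_k$ |
|---|---|---|---|---|
| 0 | 0 | 170 | −90 | 1 |
| 1 | 6 | −82 | −84 | −2 |
| 2 | 60 | 26 | −12 | 6 |

and the rule

$$(\xi_{k+3},w_{k+3},e_{k+3},h_{k+3})=(61-\xi_k,\ w_k/10,\ -e_k/10,\ h_k).$$

The sequences $\xi_k$, $h_k$ and $e_k/w_k$ repeat after six steps, and $\xi_0,\dots,\xi_5$ are distinct. Hermite interpolation therefore gives a polynomial $H$ with $H(\xi_k)=h_k$ and $H'(\xi_k)=e_k/w_k$ for all $k$.

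Let $\kappa=\sqrt{3780}$ and $x_k=(\kappa\xi_k,w_k)$. These points are bounded. Choose a smooth, compactly supported $f$ with $f(\kappa\xi,w)=wH(\xi)$ on an open ball containing them. Then (A2)–(A4) hold, and

$$f(x_k)=w_kh_k,\qquad g_k=(e_k/\kappa,\ h_k),\qquad \|g_k\|\ge1.$$

Direct computation gives $g_3=(9/\kappa,1)$, $s_3=(-6\kappa,-25.2)$ and

| $k$ | $s_k$ | $y_k$ | $g_k^Ts_k$ | $f(x_{k+1})-f(x_k)$ |
|---|---|---|---|---|
| 0 | $(6\kappa,-252)$ | $(6/\kappa,-3)$ | −792 | −6 |
| 1 | $(54\kappa,108)$ | $(72/\kappa,8)$ | −4752 | −8 |
| 2 | $(\kappa,-9)$ | $(21/\kappa,-5)$ | −66 | −139 |

Thus, for $k=0,1,2$,

$$g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0,\qquad f(x_{k+1})-f(x_k)\le\tfrac1{594}\,g_k^Ts_k<0. \tag{5.1}$$

Every quantity in (5.1) is divided by 10 when $k$ increases by 3, so (5.1) holds for all $k$. In particular, the steps $s_k$ satisfy the Wolfe conditions. Also $y_k^Ts_k>0$, so (A1) holds with $B_{k+1}$ the BFGS update of the identity.

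It remains to show that $s_k$ is a positive multiple of the direction $d_k$ generated by the method. This is true for $k=0$, since $s_0=-252g_0$. If it is true for $k$, then $g_{k+1}^Td_k=0$, and (2.1) reduces to $\beta_k^i=y_k^Tg_{k+1}/y_k^Td_k$. Hence

$$y_k^Td_{k+1}=0,\qquad g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2<0.$$

By (5.1), $s_{k+1}$ is also orthogonal to $y_k\ne0$ and satisfies $g_{k+1}^Ts_{k+1}<0$. In the plane, this makes $s_{k+1}$ a positive multiple of $d_{k+1}$. □

## 6 Conclusions

Under (A2)–(A4) and the standard Wolfe conditions, convergence of the truncated limited memory methods of [5] follows from sufficient descent, the bound $|\beta_k^i|\le C\sigma_k$, and the two displays (4.2) and (4.3). The proof needs no square summability of direction changes and no division of the iterations into blocks. The truncation serves to make $\theta_k$ nonnegative in (4.1), and the example with $m=0$ shows that the theorem does not hold without it.
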